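# On Truthful Mechanisms for Submodular Function Maximization —When Limited Communication Makes Random Dictatorship Optimal—

Claude

*Autonomous unpublished manuscript*

We study the maximization of a sum of $m$ nondecreasing submodular functions under a matroid constraint, where each summand is the private valuation of an agent. Letting a random agent choose the solution is truthful and has approximation ratio $m$. We prove that this is optimal on every matroid with large rank and many disjoint bases, provided that communication and the number of agents are limited. More precisely, there is a constant $c>0$ with the following property. Suppose that a restriction of the matroid has rank at least $g$ and $g$ disjoint bases, where $g$ is sufficiently large, and that $m\le g^c$. Then every truthful-in-expectation mechanism communicating at most $2^{g^c}$ bits has ratio at least $m-g^{-c}$. Payments and local computation are unrestricted, so the bound covers every oracle for the individual summands that has short answers. For combinatorial public projects with $n$ projects, of which $\lfloor\sqrt n\rfloor$ may be chosen, this gives the tight ratio $2-o(1)$ for two agents and a ratio of $n^{\Omega(1)}$ for polynomially many agents. In contrast, under a cardinality constraint, sums of M$^\natural$-concave functions admit ratio $e/(e-1)$ in the same model, which allows exponentially small additive errors.

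Keywords: Submodular function; matroid; discrete convexity; truthful mechanism; communication complexity.

## 1. Introduction

### 1.1. *Main Results*

Let $\mathcal M=(N,\mathcal F)$ be a matroid on $n$ elements. A *valuation* is a nondecreasing submodular function $f:2^N\to\mathbb R$ with $f(\emptyset)=0$. Given valuations $f_1,\dots,f_m$, we consider the problem

$$\text{(P)}\qquad \text{Maximize } \sum_{i=1}^m f_i(X)\qquad\text{subject to } X\in\mathcal F,$$

whose optimal value is denoted by OPT.

Calinescu et al. [2] attained the value $(1-1/e)\mathrm{OPT}$ when the summands are weighted rank functions. Shioura [19] traced this result to discrete concavity. His algorithm handles M$^\natural$-concave summands by maximizing the sum of their concave closures, and it consults each summand separately. Vondrák [20] showed that the same guarantee is possible without discrete concavity.

This paper shows that general submodular summands behave very differently from M$^\natural$-concave ones when each summand belongs to a self-interested agent. The difference persists however powerful the oracles for the summands are. For example, agents with unlimited computing power can evaluate their own concave closures, and then Shioura's relaxation can be solved with polynomial communication for all valuations. We ask whether any use of such oracles yields a good truthful mechanism.

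A *mechanism* is a randomized communication protocol among $m$ agents. Agent $i$ knows only $f_i$, and valuations take values in $[0,1]$. The transcript and the public random bits determine an outcome $X\in\mathcal F$. The *communication* is the supremum, over all profiles of valuations, of the expected number of bits sent. Each profile also determines a finite expected payment for each agent. Payments may have either sign, and the protocol need not compute them.

A mechanism is *truthful in expectation* if no agent can increase her expected value minus payment by acting on a false valuation, whatever the valuations of the others are. It is *nearly truthful* if no agent can gain more than $2^{-n}$ in this way. It has *ratio* $\alpha\ge1$ if its expected objective value is always at least $\mathrm{OPT}/\alpha-2^{-n}$. The additive errors make precision irrelevant (see Remark 2.4).

*Random dictatorship* asks a uniformly random agent for her best independent set. It is truthful without payments and communicates $n$ bits. Its ratio is $m$, since $\sum_i\max_{X\in\mathcal F}f_i(X)\ge\mathrm{OPT}$.

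Define the *packing index* $g(\mathcal M)$ as the largest integer $g$ such that some restriction of $\mathcal M$ has rank at least $g$ and has $g$ pairwise disjoint bases. Our main result is the following.

**Theorem 1.1.** *There are absolute constants $c>0$ and $g_0$ with the following property. Let $\mathcal M$ be a matroid with $g=g(\mathcal M)\ge g_0$, and let $2\le m\le g^c$. Every nearly truthful mechanism for (P) with communication at most $2^{g^c}$ has ratio*

$$\alpha\ \ge\ m-g^{-c}.$$

The restriction on $m$ is necessary, apart from the value of $c$.

**Proposition 1.2.** *For every matroid $\mathcal M$ and every $m$, there is a nearly truthful mechanism with ratio $2g(\mathcal M)+1$ and communication polynomial in $n$ and $m$.*

The next statement provides the contrast with discrete concavity. It is a routine adaptation of Dughmi's mechanism for sums of matroid rank functions [6], and we claim no novelty for it.

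**Proposition 1.3 (cf. [6,7]).** *Suppose that $\mathcal M$ is a uniform matroid and that valuations are restricted to sums of nondecreasing M$^\natural$-concave functions. For every $m$, there is a nearly truthful mechanism with ratio $e/(e-1)$ and communication polynomial in $n$ and $m$.*

### 1.2. *Application to combinatorial public projects*

The case $\mathcal F=\{X\mid |X|\le k\}$ of (P) is the *flexible combinatorial public projects* problem. Here $g(\mathcal M)\ge\min\{k,\lfloor n/k\rfloor\}$. A mechanism for many agents gives one for fewer agents by assigning the zero valuation to the rest. Hence Theorem 1.1 has the following consequence.

**Corollary 1.4.** *For every $\delta>0$ there is $c'>0$ such that the following holds when $n$ is sufficiently large and $n^\delta\le k\le n^{1-\delta}$. Every nearly truthful mechanism for flexible public projects with communication at most $2^{n^{c'}}$ has ratio at least*

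$$\min\{m,\lfloor n^{c'}\rfloor\}-n^{-c'}.$$

The corollary also covers the *exact* variant, in which $|X|=k$ is required.

Papadimitriou et al. [13] proved that deterministic truthful mechanisms for the exact variant need exponential communication to achieve ratio $n^{1/2-\varepsilon}$. Their proof first characterizes such mechanisms as affine maximizers. In the value oracle model, Dobzinski [3] proved the same bound on the ratio for universally truthful mechanisms in the flexible variant, and for truthful-in-expectation mechanisms in the exact variant.

The closest earlier result is due to Dughmi and Vondrák [8]. They showed that truthful-in-expectation mechanisms for the flexible variant have ratio $n^{\Omega(1)}$ if they make polynomially many *value queries*. Their bound holds for a single agent, so it necessarily depends on the weakness of the oracle: with general communication, a single agent can name her optimal set. Corollary 1.4 removes the restriction on the oracle. It also determines the optimal ratio, up to an additive $o(1)$, for each $m\le n^{c'}$.

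For combinatorial auctions, communication lower bounds are known for deterministic and universally truthful mechanisms; see [1,4,14] and the references in [14]. We are not aware of a published communication bound that separates truthfulness in expectation from approximation for submodular public projects.

### 1.3. *Organization of the paper*

Section 2 collects the tools and proves Propositions 1.2 and 1.3. Section 3 constructs valuations $\varphi_0,\dots,\varphi_L$ whose maximum values grow from nearly $0$ to nearly $1$. On typical sets, $\varphi_{t+1}$ is essentially bounded by $\varphi_t$ plus one of exponentially many mutually exclusive *bonuses*.

Section 4 contains the main step. The expected bonus that an agent collects when her rivals are negligible is almost entirely retained when they become as large as she is. Since bonuses are exclusive, the average agent collects only a $1/m$ share, even against negligible rivals. Section 5 sums these shares over $t$ and proves Theorem 1.1.

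**Remark 1.5.** Amplification along a sequence of nested halves comes from [8]. Studying the options offered to one agent, and relating them to set disjointness, follows Dobzinski [3,4]. Submodular functions encoding exponentially many partitions were used for communication bounds by Dobzinski and Vondrák [5]. The new ingredients are the exclusive bonuses of Section 3.2 and the two invariance properties of Section 4.

## 2. Preliminaries

### 2.1. *Matroids*

Let $r$ be the rank function of $\mathcal M$. We use two theorems of Edmonds (see [18, Chapter 42]).

- The restriction to $D$ has $q$ disjoint bases if and only if $|D\setminus Y|\ge q(r(D)-r(Y))$ for all $Y\subseteq D$.
- A set $D$ is a union of $q$ independent sets if and only if $|Y|\le q\,r(Y)$ for all $Y\subseteq D$.

**Proof of Proposition 1.2.** We adapt the mechanism for uniform matroids in [17]. Put $g=g(\mathcal M)$ and $q=g+1$, and let $D$ maximize $|D|-q\,r(D)$. Comparing $D$ with its subsets shows that $D$ has $q$ disjoint bases, so $r(D)\le g$. Comparing it with its supersets gives

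$$|Y|\le q(r(D\cup Y)-r(D))\le q\,r(Y)\qquad(Y\subseteq N\setminus D).$$

Hence $N\setminus D$ is a union of $q$ independent sets.

List these $q$ sets and all independent singletons. Every independent set is covered by at most $2g+1$ members of the list. By subadditivity, some member has objective value at least $\mathrm{OPT}/(2g+1)$.

The agents send their values for the listed sets with polynomially many bits, and the mechanism selects a member that is optimal within $2^{-n}$. Each agent is paid the total value of the others for the outcome. Her utility then equals the objective value, so the mechanism is nearly truthful. □

**Lemma 2.1.** *Suppose that $N$ is a disjoint union of bases of size $k$. A uniformly random subset $A$ of a given size satisfies $\mathbb E\,r(A)\ge k(1-e^{-|A|/k})$.*

**Proof.** Draw the elements of $A$ one at a time. If the current rank is $\rho$, every base has at least $k-\rho$ elements outside the current span. The next draw therefore increases the rank with probability at least $(k-\rho)/k$. Thus each draw multiplies the expectation of $k-\rho$ by at most $1-1/k$. □

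### 2.2. *M$^\natural$-concave functions*

A real-valued set function $f$ is M$^\natural$-concave if, for all $X,Y$ and $u\in X\setminus Y$, there is $V\subseteq Y\setminus X$ with $|V|\le1$ such that

$$f(X)+f(Y)\le f((X\setminus\{u\})\cup V)+f((Y\setminus V)\cup\{u\}).$$

Such functions are submodular [12].

**Proof of Proposition 1.3.** Let $k$ be the rank. For a probability vector $x$ on $N$, let $G_f(x)$ be the expected value of $f$ on the set formed by $k$ independent draws from $x$. We first show that $G_f$ is concave if $f$ is nondecreasing and M$^\natural$-concave. This is clear for $k\le1$.

For $k\ge2$, the second derivative in a direction $y$ with $\sum_u y(u)=0$ equals $-k(k-1)\,\mathbb E\sum_{u,v}a_R(u,v)y(u)y(v)$. Here $R$ is formed by $k-2$ draws, and

$$a_R(u,v)=f(R\cup\{u\})+f(R\cup\{v\})-f(R\cup\{u,v\})-f(R).$$

Submodularity and monotonicity give $0\le a_R(u,v)\le a_R(u,u)$. We also have

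$$a_R(u,v)\ge\min\{a_R(u,w),a_R(w,v)\}.$$

For distinct $u,v,w\notin R$, this is the exchange property for $R\cup\{u,v\}$ and $R\cup\{w\}$. The other cases are immediate. Hence, for each $\tau>0$, the relation $a_R(u,v)\ge\tau$ is symmetric and transitive. Its matrix consists of disjoint all-one diagonal blocks and zeros, so it is positive semidefinite. Integrating over $\tau$ shows that $a_R$ is positive semidefinite, which proves concavity.

Consequently $G=\sum_iG_{f_i}$ is concave. The ellipsoid method [10] maximizes it within $2^{-n}$, with the agents supplying values and gradients to polynomially many bits. The mechanism makes $k$ draws from the resulting vector and uses the payments of the preceding proof.

Finally, let $x$ be uniform on an optimal base. By submodularity, each draw from $x$ closes at least a $1/k$ fraction of the remaining gap to OPT in expectation. Hence $G(x)\ge(1-1/e)\mathrm{OPT}$. □

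### 2.3. *Utility functions*

For a set function $v$, put $\|v\|=\max_{X\in\mathcal F}|v(X)|$. We write $v[\mathbf f]$ for the expectation of $v$ on the outcome at the profile $\mathbf f$. When all reports except one report $f$ are fixed, we abbreviate this to $v[f]$.

Suppose that no agent can gain more than $\zeta$ by lying. Fix an agent and the reports of the others, and let $\pi(f)$ be her expected payment when she reports $f$. Her *utility function* is

$$U(v)=\sup_f\{v[f]-\pi(f)\}-\sup_f\{-\pi(f)\}.$$

Both suprema are finite, by the incentive condition for the zero valuation. The function $U$ is nondecreasing in $v$ and satisfies $U(0)=0$ and $|U(v)-U(v')|\le\|v-v'\|$. For every admissible report $f$ and every set function $v$, the incentive condition gives

$$U(v)\ge U(f)+(v-f)[f]-\zeta. \tag{2.1}$$

We will sum (2.1) around cycles of two or three reports, as in Rochet's cyclic monotonicity [16]. We also need a discrete form of the envelope formula. For a positive integer $T$, put $\Theta=\{0,1/T,\dots,(T-1)/T\}$.

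**Lemma 2.2.** *If $f$ and $f+b$ are admissible reports and $b\ge0$, then*

$$\Big|U(f+b)-U(f)-\frac1T\sum_{\theta\in\Theta}b[f+\theta b]\Big|\le\frac{\|b\|}{T}+T\zeta .$$

**Proof.** Put $\theta'=\theta+1/T$. By (2.1), the difference $U(f+\theta'b)-U(f+\theta b)$ lies between $b[f+\theta b]/T-\zeta$ and $b[f+\theta'b]/T+\zeta$. Sum over $\theta\in\Theta$. □

### 2.4. *Communication*

The following theorem is our only source of hardness.

**Theorem 2.3 ([11,15]).** *Alice and Bob hold $M$-element subsets of $\{1,\dots,4M\}$ that have at most one common element. Every public-coin protocol that decides whether the sets intersect, with error probability at most $1/3$, communicates $\Omega(M)$ bits.*

By Markov's inequality, the same bound holds for the expected communication of protocols with error probability at most $1/10$.

**Remark 2.4.** Theorem 1.1 also applies to mechanisms defined only on valuations whose values are multiples of $2^{-3n}$, if they are truthful in expectation and guarantee $\mathrm{OPT}/\alpha$ there. Indeed, each agent can replace a real valuation $f$ by

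$$X\mapsto 2^{-3n}\Big(\big\lfloor(2^{3n}-2^n)f(X)\big\rfloor+|X|(2n-|X|)\Big).$$

The quadratic term restores submodularity after rounding. The result is an admissible valuation within $O(2^{-2n})$ of $f$, and the composed mechanism meets the definitions of Section 1.1.

## 3. Construction of the Valuations

In the rest of the paper we fix a mechanism as in Theorem 1.1. All constants in $O(\cdot)$ are absolute, and $g$ is assumed to be sufficiently large.

### 3.1. *Parameters and the basic sequence*

Fix a nonincreasing $C^2$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/20]$ and $0$ on $[1/10,\infty)$. Let $\Lambda\ge20$ bound $|\psi'|$ and $|\psi''|$, and put $\eta=1/(64\Lambda)$. For an absolute constant $C\ge16$, define

$$p=\lfloor g^{1/C}\rfloor,\qquad \varepsilon=\frac1p,\qquad L=\Big\lceil\frac{\ln p}{\ln(1+\eta)}\Big\rceil,\qquad q=2^{L+1}p .$$

Since $q=p^{O(1)}$, we can choose $C$ so that $q\le g$. We prove Theorem 1.1 with $c=1/(5C)$. In particular, $m\le p^{1/4}$ and the communication is at most $2^{p/2}$.

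Choose $q$ disjoint bases of a restriction of rank $k\ge g$. We use only valuations that ignore the elements outside their union. We may therefore assume that $N$ is this union. Then $n=qk\le k^2$, and every feasible set has at most $k$ elements.

We also multiply all values and payments by $n$. Thus all valuations with values in $[0,n]$ are admissible, and both additive errors are at most $\zeta=n2^{-n}$. Every report used below has values $O(\sqrt q)$ and is admissible.

The remaining parameters are as follows, where $\nu=\lceil\ln n\rceil$.

| Parameter | Role |
|---|---|
| $s_0=\varepsilon^2k$ | offset that makes small sets negligible |
| $K=2p^9\nu^2$ | number of blocks |
| $d=p^4$ | degree of polynomial approximation |
| $T=n^{4d}$ | size of the grid $\Theta$ |
| $J=p^7\nu$ | number of possible sizes of an agent's bonus family |
| $M=2^pJ^2$ | size of a disjointness instance |

Since $p^{16}\le k\le n\le k^2$, for large $g$ we have

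$$k\ge Kp^5,\qquad \zeta\le T^{-9},\qquad J\le T,\qquad 2^{K/6}\ge10mM^J. \tag{3.1}$$

For the last inequality, note that $\log(10mM^J)=O(p^8\nu^2)$.

Let $A_0$ be a uniformly random subset of $N$ of size $2^LK\lceil pk/K\rceil$, which is at most $n$. For $0\le t<L$, let $A_{t+1}$ be a uniformly random half of $A_t$. Put $w_t=(1+\eta)^{t-L}$ and define the valuations

$$\varphi_t(X)=\frac{w_t}{\sqrt k}\Big(\sqrt{s_0+|X\cap A_t|}-\sqrt{s_0}\Big).$$

We have $|A_L|\ge pk$ and $\|\varphi_L\|\ge r(A_L)/k-\varepsilon$. Together with Lemma 2.1, this gives

$$\|\varphi_t\|\le w_t\le1,\qquad \|\varphi_0\|\le\varepsilon,\qquad \mathbb E\|\varphi_L\|\ge1-2\varepsilon. \tag{3.2}$$

### 3.2. *Exclusive bonuses*

Fix a family $\mathcal C$ of $(K/2)$-element subsets of $\{1,\dots,K\}$ whose pairwise symmetric differences have size at least $K/4$. A Hamming ball of radius $K/4$ has at most $2^{0.82K}$ points, so a greedy choice gives $|\mathcal C|\ge2^{K/6}$.

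Fix $t<L$ and $A_t$, and partition $A_t$ into blocks $N_1,\dots,N_K$ of equal size. For $X\subseteq N$, let $y_X(a)=|X\cap N_a|$. Put $h(\xi)=\sqrt{1+\xi^2}-1$. For $y\in\mathbb R_+^K$ and $\sigma\in\mathcal C$, define

$$s(y)=s_0+\sum_{a}y(a),\qquad Z_\sigma(y)=\frac1K\sum_{a=1}^K h\Big(\frac{Ky(a)}{s(y)}-2\chi_\sigma(a)\Big),$$

where $\chi_\sigma$ is the characteristic vector of $\sigma$. The number $Z_\sigma(y)$ is small when $y$ is large and spread evenly over the blocks in $\sigma$. The *bonus* of $\sigma$ is

$$b_\sigma(X)=\frac{\eta w_t}{\sqrt k}\sqrt{s(y_X)}\ \psi(Z_\sigma(y_X)).$$

For $B\subseteq\mathcal C$, write $b_B=\sum_{\sigma\in B}b_\sigma$.

**Lemma 3.1.**
*(i) For each $y$, at most one $\sigma\in\mathcal C$ satisfies $Z_\sigma(y)\le1/10$. Consequently, $\|b_{\mathcal C}\|\le\eta w_t(1+\varepsilon)\le1$.*
*(ii) For every $B\subseteq\mathcal C$ and $\theta\in[0,1]$, the function $\varphi_t+\theta b_B$ is a valuation.*

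**Proof.** (i) Since $h$ is even and convex, $h(\xi)+h(\xi-2)\ge2h(1)$. Distinct $\sigma,\sigma'\in\mathcal C$ differ in at least $K/4$ positions, so

$$Z_\sigma(y)+Z_{\sigma'}(y)\ge h(1)/2>1/5.$$

The bound on $\|b_{\mathcal C}\|$ follows from $s(y_X)\le(1+\varepsilon^2)k$ for $X\in\mathcal F$.

(ii) We have $b_\sigma(\emptyset)=0$, because $Z_\sigma(0)=h(2)/2>1/10$. It remains to show that

$$F=\sqrt s+\eta\theta\sum_{\sigma\in B}\sqrt s\,\psi(Z_\sigma)$$

has nonnegative first partial derivatives and nonpositive second partial derivatives on $\mathbb R^K_+$. By (i), all terms of the sum except possibly one vanish near any given point. Let $Z=Z_\sigma$ correspond to that term.

Put $x_a=Ky(a)/s$ and $\xi_a=x_a-2\chi_\sigma(a)$, and write $h'_a,h''_a$ for the derivatives of $h$ at $\xi_a$. Then

$$\frac1K\sum_ax_a\le1,\qquad |h'_a|\le1,\qquad 0\le x_ah''_a\le\frac{|\xi_a|+2}{(1+\xi_a^2)^{3/2}}\le3 .$$

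Let $\mu=\frac1K\sum_ax_ah'_a$, so that $|\mu|\le1$. Using $\partial_{a'}x_a=(K\delta_{aa'}-x_a)/s$, we obtain

$$s\,\partial_aZ=h'_a-\mu,$$

$$s^2\,\partial_a\partial_{a'}Z=K\delta_{aa'}h''_a+\frac1K\sum_{l}x_l^2h''_l-x_ah''_a-x_{a'}h''_{a'}-h'_a-h'_{a'}+2\mu .$$

Therefore $|\partial_aZ|\le2/s$ and $\partial_a\partial_{a'}Z\ge-10/s^2$. Since $\psi\ge0$ and $\psi'\le0$, it follows that

$$\partial_a\big(\sqrt s\,\psi(Z)\big)\ge-2\Lambda s^{-1/2},\qquad \partial_a\partial_{a'}\big(\sqrt s\,\psi(Z)\big)\le(2+4+10)\Lambda s^{-3/2}.$$

The corresponding derivatives of $\sqrt s$ are $\frac12s^{-1/2}$ and $-\frac14s^{-3/2}$. As $\eta=1/(64\Lambda)$, the derivatives of $F$ have the required signs. □

We can generate $A_{t+1}$ from the blocks. Choose the labeled partition uniformly at random, choose $\sigma\in\mathcal C$ independently of it, and put $A_{t+1}=\bigcup_{a\in\sigma}N_a$. This is a uniformly random half of $A_t$. The following function measures how unevenly a set meets its blocks:

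$$\Delta(X)=\frac K{s_0^2}\sum_{a\in\sigma}\Big(y_X(a)-\frac2K|X\cap A_{t+1}|\Big)^2 .$$

**Lemma 3.2.** *Let $X\in\mathcal F$ be fixed.*
*(i) We have $\varphi_{t+1}(X)\le\varphi_t(X)+b_\sigma(X)+\varepsilon+2500\,\Delta(X)$.*
*(ii) Conditioned on $A_t$, $A_{t+1}$ and $\sigma$, the expectation of $\Delta(X)$ is at most $\varepsilon$.*

**Proof.** Write $s=s(y_X)$ and $s'=|X\cap A_{t+1}|$.

(i) If $\Delta(X)\ge1/2500$, the claim follows from $\varphi_{t+1}(X)\le1$. If $s'\le0.99s$, then $(1+\eta)\sqrt{s'}\le\sqrt s$, and hence

$$\varphi_{t+1}(X)\le w_t\sqrt{s/k}\le\varphi_t(X)+\varepsilon.$$

In the remaining case, $h(\xi)\le|\xi|$ and the Cauchy–Schwarz inequality give

$$Z_\sigma(y_X)\le2\Big(1-\frac{s'}s\Big)+\frac1s\sum_{a\in\sigma}\Big|y_X(a)-\frac{2s'}K\Big|\le0.02+\sqrt{\Delta(X)}<\frac1{20}.$$

Thus $\psi(Z_\sigma(y_X))=1$, and

$$\varphi_t(X)+b_\sigma(X)=\frac{w_t}{\sqrt k}\big((1+\eta)\sqrt s-\sqrt{s_0}\big)\ge\varphi_{t+1}(X).$$

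(ii) Under the conditioning, the blocks indexed by $\sigma$ form a uniformly random partition of $A_{t+1}$ into equal parts. Each $y_X(a)$ with $a\in\sigma$ is hypergeometric, with mean $2s'/K$ and variance at most this mean. By (3.1), $\mathbb E\Delta(X)\le Kk/s_0^2=Kp^4/k\le\varepsilon$. □

## 4. Two Invariance Properties

### 4.1. *Very small changes in the other reports*

Lemma 3.2 (ii) is useful for outcomes that are independent of the blocks. However, we will give the other agents valuations that reveal the blocks, and a truthful mechanism can react sharply to a very small change in a report. We control this by adding random noise.

For $R\subseteq N$ with $1\le|R|\le d$, let $\gamma_R(X)=\min\{1,|X\cap R|\}$. There are at most $n^d$ such sets $R$. A *background* is a random valuation

$$\beta=\frac1T\sum_R\omega_R\gamma_R,$$

where the $\omega_R$ are independent and uniform on $\Theta$. Its values are at most $n^{-3d}$. Each agent $j$ has her own background $\beta_j$, independent of all other random choices.

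We call a set function *simple* if it has the form $c_0+\sum_Rc_R\gamma_R$ with $\sum_R|c_R|\le n^{3d}$.

**Lemma 4.1.** *The function $\Delta$ is simple. For each $t$, there is a simple function $P$ with $\|\varphi_t-P\|\le\varepsilon$.*

**Proof.** Use the variables $1-\chi_X(u)$ for $u\in N$. Their product over $R$ is $1-\gamma_R(X)$. So a polynomial of degree at most $d$ is simple if its *weight*, the sum of the absolute values of its coefficients, is at most $n^{3d}$. Weight is submultiplicative and does not increase when repeated variables are removed.

Each affine form squared in $\Delta$ has weight at most $2n$. Since $K\le s_0$, the weight of $\Delta$ is at most $4n^2$.

On $\mathcal F$ we have $\varphi_t(X)=\phi(x)$, where $x=|X\cap A_t|/k\in[0,1]$ and $\phi(x)=w_t(\sqrt{\varepsilon^2+x}-\varepsilon)$. Take the Bernstein polynomial

$$P=\sum_{l=0}^d\phi(l/d)\binom dl x^l(1-x)^{d-l}.$$

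Its weight is at most $(4n+1)^d\le n^{3d}$. Since $|\phi(x)-\phi(x')|\le|x-x'|^{1/2}$, its error is at most $\mathbb E|\mathrm{Bin}(d,x)/d-x|^{1/2}\le d^{-1/4}=\varepsilon$. □

**Lemma 4.2.** *Fix a report $f$ of agent $i$, a simple function $P$, and valuations $u_j$ $(j\ne i)$ with $u_j(N)\le1$ and $\|u_j\|\le T^{-3}$. Taking expectations over the backgrounds, we have*

$$\Big|\,\mathbb E\,P\big[f,(\beta_j+u_j)_{j\ne i}\big]-\mathbb E\,P\big[f,(\beta_j)_{j\ne i}\big]\Big|\le\varepsilon .$$

**Proof.** We change the reports one at a time. Fix $j$, all reports except hers, and a set $R$. Put $\beta_j^+=\beta_j+\gamma_R/T^2$. Apply (2.1) in both directions between $\beta_j+u_j$ and $\beta_j^+$, and add the two inequalities. This gives

$$\gamma_R[\beta_j+u_j]\le\gamma_R[\beta_j^+]+T^2(\|u_j\|+2\zeta)\le\gamma_R[\beta_j^+]+2/T .$$

In the same way, $\gamma_R[\beta_j]\le\gamma_R[\beta_j^++u_j]+2/T$.

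Passing from $\beta_j$ to $\beta_j^+$ shifts $\omega_R$ by one grid point, so their distributions have total variation distance at most $1/T$. Thus adding $u_j$ changes the expectation of $\gamma_R$ by at most $3/T$. Summing over the agents and the terms of $P$ gives an error of at most $3mn^{3d}/T\le\varepsilon$. □

### 4.2. *Large changes in the other reports*

Fix $t<L$, $A_t$ and the blocks. For each agent $j$, choose independently and uniformly

$$\theta_j\in\Theta,\qquad \ell_j\in\{0,\dots,J-1\},\qquad z_j\in\{M^J,\dots,2M^J-1\}.$$

Then choose pairwise disjoint families $B_1,C_1,\dots,B_m,C_m\subseteq\mathcal C$ uniformly at random, subject to $|B_j|=M^{\ell_j}$ and $|C_j|=z_j$. This is possible by (3.1). Define

$$v_j=(\varphi_t+\theta_jb_{B_j})+\varepsilon(\varphi_t+b_{C_j}).$$

By Lemma 3.1, this is a valuation with $\|v_j\|\le3$. The family $B_j$ carries the main bonuses of agent $j$. The family $C_j$ will conceal a small interest in the bonuses of another agent.

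For $\lambda\in(0,1]^m$, define

$$\mathbf f(\lambda)=(\beta_j+\lambda_jv_j)_{j=1}^m,\qquad \Gamma_i(\lambda)=\mathbb E\,b_{B_i}[\mathbf f(\lambda)].$$

The families $B_i$ are disjoint, so Lemma 3.1 (i) gives

$$\sum_{i=1}^m\Gamma_i(\mathbf 1)\le\eta w_t(1+\varepsilon). \tag{4.1}$$

The next lemma says that agent $i$ gains almost nothing when agent $j$ also values her bonuses. It is the only place where the communication bound is used.

**Lemma 4.3.** *Suppose that $\lambda_i=1$ and $j\ne i$. Let $\mathbf f^+(\lambda)$ be obtained from $\mathbf f(\lambda)$ by replacing $C_j$ with $C_j\cup B_i$. Then*

$$\mathbb E\,b_{B_i}[\mathbf f^+(\lambda)]\le\Gamma_i(\lambda)+O(1/J).$$

**Proof.** Consider the following modified experiment. First draw all the data except $B_i$, $C_j$ and their sizes, with the same distribution as above. Then draw $B_i$ and $C_j$ uniformly from the unused members of $\mathcal C$, subject to

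$$|B_i|=a,\qquad |C_j|=z,\qquad |B_i\cap C_j|=a'.$$

Let $G(a,z,a')\in[0,1]$ be the expectation of $b_{B_i}[\mathbf f(\lambda)]$ in this experiment. With $\ell=\ell_i$ and $z=z_j$ distributed as before,

$$\Gamma_i(\lambda)=\mathbb E\,G(M^\ell,z,0),\qquad \mathbb E\,b_{B_i}[\mathbf f^+(\lambda)]=\mathbb E\,G(M^\ell,z+M^\ell,M^\ell).$$

We prove two claims for fixed $0\le\ell<J$ and $M^J\le z'\le3M^J$.

*Claim 1:* $G(M^\ell,z',M^\ell)\le G(M^{\ell+1},z',M^\ell)+O(1/T)$.

Fix all data except $\theta_i$, and put $f=\beta_i+(1+\varepsilon)\varphi_t+\varepsilon b_{C_i}$. By Lemma 2.2, the average of $b_{B_i}[\mathbf f(\lambda)]$ over $\theta_i$ is within $O(1/T)$ of $U(f+b_{B_i})-U(f)$, where $U$ is the utility function of agent $i$. Enlarge $B_i$ to size $M^{\ell+1}$ by adding uniformly random unused members of $\mathcal C$. This leaves $f$, the other reports, and hence $U$ unchanged. The claim follows because $U$ is nondecreasing.

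*Claim 2:* $|G(M^{\ell+1},z',M^\ell)-G(M^{\ell+1},z',0)|\le1/J$.

Let Alice and Bob hold an instance of the problem in Theorem 2.3. With public coins they draw all the data except $B_i$ and $C_j$. From the unused members of $\mathcal C$, they also draw uniformly random disjoint families $D_0,D_1,\dots,D_{4M}$ with

$$|D_0|=z'-M^{\ell+1},\qquad |D_1|=\dots=|D_{4M}|=M^\ell.$$

At most $(3m+7)M^J$ members are needed in total, so (3.1) provides enough.

Alice takes $B_i$ to be the union of the families indexed by her set. Bob takes $C_j$ to be the union of $D_0$ and the families indexed by his set. Alice can now simulate agent $i$, and Bob can simulate all the others. They run the mechanism, and Alice evaluates $b_{B_i}$ on the outcome.

The resulting number lies in $[0,1]$. By symmetry, its expectation is $G(M^{\ell+1},z',M^\ell)$ on every intersecting instance, and $G(M^{\ell+1},z',0)$ on every disjoint instance. If these differed by more than $1/J$, then $O(J^2)$ independent repetitions would decide the instance with error probability at most $1/10$. The expected communication would be $O(J^22^{p/2})=O(2^{-p/2}M)$, contradicting Theorem 2.3. This proves Claim 2.

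Together the claims give

$$\mathbb E\,b_{B_i}[\mathbf f^+(\lambda)]\le\mathbb E\,G(M^{\ell+1},z+M^\ell,0)+O(1/J).$$

The distributions of $(\ell+1,z+M^\ell)$ and $(\ell,z)$ have total variation distance at most $1/J+1/M$. Hence the right-hand side is at most $\Gamma_i(\lambda)+O(1/J)$. □

We now use the incentives of agent $j$. They imply that if she cannot help agent $i$ to collect bonuses, then she can hardly prevent it either. Put

$$H=\lceil p^2\ln(3T^3)\rceil,\qquad \lambda_*=(1-\varepsilon^2)^H .$$

Then $H=O(p^6\nu)=O(\varepsilon J)$ and $T^{-7}\le\lambda_*\le T^{-3}/3$. Let $\lambda^{(i)}$ be the vector whose $i$th component is $1$ and whose other components are $\lambda_*$.

**Lemma 4.4.** *For each agent $i$, we have $\Gamma_i(\lambda^{(i)})\le\Gamma_i(\mathbf 1)+O(m\varepsilon)$.*

**Proof.** We raise the components $j\ne i$ to $1$, one component after another. Each takes $H$ steps of the form $\lambda'_j=\lambda_j/(1-\varepsilon^2)$.

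Consider one step from $\lambda$ to $\lambda'$. Fix all the random data, and write $b=b_{B_i}$. The profiles $\mathbf f(\lambda)$, $\mathbf f^+(\lambda')$ and $\mathbf f(\lambda')$ differ only in the report of agent $j$. Her three reports are

$$f=\beta_j+\lambda_jv_j,\qquad f^+=\beta_j+\lambda'_j(v_j+\varepsilon b),\qquad f'=\beta_j+\lambda'_jv_j .$$

Since $\lambda'_j-\lambda_j=\varepsilon^2\lambda'_j$, inequality (2.1) for her utility function gives

$$\begin{aligned}
U(f^+)&\ge U(f)+\varepsilon^2\lambda'_j\,v_j[f]+\varepsilon\lambda'_j\,b[f]-\zeta,\\
U(f')&\ge U(f^+)-\varepsilon\lambda'_j\,b[f^+]-\zeta,\\
U(f)&\ge U(f')-\varepsilon^2\lambda'_j\,v_j[f']-\zeta .
\end{aligned}$$

Adding these and dividing by $\varepsilon\lambda'_j$, we obtain

$$b[f]\le b[f^+]+\varepsilon\big(v_j[f']-v_j[f]\big)+\frac{3\zeta}{\varepsilon\lambda_*}.$$

The last term is at most $1/T$ by (3.1). Taking expectations and applying Lemma 4.3 at $\lambda'$ yields

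$$\Gamma_i(\lambda)\le\Gamma_i(\lambda')+\varepsilon\big(\mathbb E\,v_j[\mathbf f(\lambda')]-\mathbb E\,v_j[\mathbf f(\lambda)]\big)+O(1/J).$$

Over the $H$ steps for agent $j$, the middle terms telescope to at most $3\varepsilon$. The last terms sum to $O(H/J)=O(\varepsilon)$. Summing over $j\ne i$ proves the lemma. □

## 5. Proof of the Lower Bound

Let $U_i^0$ be the utility function of agent $i$ when every other agent $j$ reports only her background $\beta_j$. These reports do not depend on $A_0,\dots,A_L$. Define

$$W_i(t)=\mathbb E\,U_i^0(\varphi_t).$$

**Lemma 5.1.** *For $0\le t<L$,*

$$\sum_{i=1}^m\big(W_i(t+1)-W_i(t)\big)\le\eta w_t+O(m^2\varepsilon).$$

**Proof.** Fix $i$. Draw $A_t$, a uniformly random partition of it into blocks, and the data of Section 4.2. Let $\sigma$ be a uniformly random member of $B_i$. It is independent of the partition, so we may take $A_{t+1}=\bigcup_{a\in\sigma}N_a$. All expectations below include these choices.

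Let $U_i^1$ be the utility function of agent $i$ when each other agent $j$ reports $\beta_j+\lambda_*v_j$. We write $v[f]^0$ and $v[f]^1$ for expectations when agent $i$ reports $f$ in the situations defining $U_i^0$ and $U_i^1$, respectively. Since $\|\lambda_*v_j\|\le T^{-3}$, Lemma 4.2 compares the two situations once we condition on everything except the backgrounds.

*Step 1: comparing the utility functions.* Let $\varphi$ be $\varphi_t$ or $\varphi_{t+1}$. By Lemma 2.2, $U_i^0(\varphi)$ is within $O(1/T)$ of the average of $\varphi[\theta\varphi]^0$ over $\theta\in\Theta$. The same holds with superscript $1$. Lemmas 4.1 and 4.2 therefore give

$$\big|\mathbb E\,U_i^1(\varphi)-\mathbb E\,U_i^0(\varphi)\big|=O(\varepsilon). \tag{5.1}$$

*Step 2: replacing $\varphi_{t+1}$ by a bonus.* Suppose that agent $i$ reports $\varphi_{t+1}$ and the others report their backgrounds. Given $A_t$, $A_{t+1}$ and $\sigma$, the outcome is independent of the blocks. Hence $\mathbb E\,\Delta[\varphi_{t+1}]^0\le\varepsilon$ by Lemma 3.2 (ii). Since $\Delta$ is simple, Lemma 4.2 gives $\mathbb E\,\Delta[\varphi_{t+1}]^1\le2\varepsilon$.

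Apply (2.1) with $f=\varphi_{t+1}$ and $v=\varphi_t+b_\sigma$. By Lemma 3.2 (i), we obtain

$$\mathbb E\,U_i^1(\varphi_{t+1})\le\mathbb E\,U_i^1(\varphi_t+b_\sigma)+O(\varepsilon). \tag{5.2}$$

*Step 3: bounding the gain from the bonus.* Put $f=\beta_i+(1+\varepsilon)\varphi_t+\varepsilon b_{C_i}$. We have $\|f-\varphi_t\|=O(\varepsilon)$ and $b_\sigma\le b_{B_i}$. Therefore

$$\begin{aligned}
\mathbb E\big(U_i^1(\varphi_t+b_\sigma)-U_i^1(\varphi_t)\big)
&\le\mathbb E\big(U_i^1(f+b_{B_i})-U_i^1(f)\big)+O(\varepsilon)\\
&\le\mathbb E\,\Gamma_i(\lambda^{(i)})+O(\varepsilon)\\
&\le\mathbb E\,\Gamma_i(\mathbf 1)+O(m\varepsilon).
\end{aligned}$$

The second inequality is Lemma 2.2, since agent $i$ reports $f+\theta_ib_{B_i}$ in $\mathbf f(\lambda^{(i)})$. The third is Lemma 4.4.

Combining this with (5.1) and (5.2), we get

$$W_i(t+1)-W_i(t)\le\mathbb E\,\Gamma_i(\mathbf 1)+O(m\varepsilon).$$

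The distribution of the profile $\mathbf f(\mathbf 1)$ does not depend on $i$. We may thus sum over $i$ and apply (4.1). □

**Proof of Theorem 1.1.** By (3.2), $W_i(0)\le\varepsilon$. Moreover, $\sum_{t<L}\eta w_t=w_L-w_0\le1$. Lemma 5.1 therefore gives

$$\sum_{i=1}^mW_i(L)\le1+O(m^2L\varepsilon). \tag{5.3}$$

We finally use the ratio $\alpha$. Let agent $i$ report $\theta\varphi_L$ with $\theta\ge\varepsilon$, and let the others report their backgrounds. The backgrounds contribute at most $mn^{-3d}$ to the objective value, and $mn^{-3d}+\zeta\le\varepsilon^2$. Hence

$$\varphi_L[\theta\varphi_L]^0\ge\frac{\|\varphi_L\|}\alpha-\varepsilon .$$

Only an $O(\varepsilon)$ fraction of $\Theta$ lies below $\varepsilon$. Averaging over $\theta\in\Theta$ and using Lemma 2.2 and (3.2), we obtain

$$W_i(L)\ge\frac1\alpha-O(\varepsilon)\qquad(i=1,\dots,m).$$

Together with (5.3), this yields $m/\alpha\le1+O(m^2L\varepsilon)$, and so $\alpha\ge m-O(m^3L\varepsilon)$. We have $m\le g^c$, $L=O(\log g)$ and $\varepsilon=O(g^{-5c})$. The error term is thus $O(g^{-2c}\log g)$, which is at most $g^{-c}$ for large $g$. □

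**Remark 5.2.** The constant $c$ given by this proof is very small, and we have not tried to optimize it. Proposition 1.2 shows that random dictatorship stops being optimal once $m>2g+1$. We do not determine the number of agents at which this change occurs.

## References

[1] S. Assadi, H. Khandeparkar, R. R. Saxena, and S. M. Weinberg, Separating the communication complexity of truthful and non-truthful combinatorial auctions, *Proc. 52nd STOC* (ACM, 2020).

[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, Maximizing a submodular set function subject to a matroid constraint, *Proc. 12th IPCO*, LNCS 4513 (Springer, 2007), pp. 182–196.

[3] S. Dobzinski, An impossibility result for truthful combinatorial auctions with submodular valuations, *Proc. 43rd STOC* (ACM, 2011).

[4] S. Dobzinski, Computational efficiency requires simple taxation, *Proc. 57th FOCS* (IEEE, 2016).

[5] S. Dobzinski and J. Vondrák, Communication complexity of combinatorial auctions with submodular valuations, *Proc. 24th SODA* (SIAM, 2013).

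[6] S. Dughmi, A truthful randomized mechanism for combinatorial public projects via convex optimization, *Proc. 12th EC* (ACM, 2011), pp. 263–272.

[7] S. Dughmi, T. Roughgarden, and Q. Yan, From convex optimization to randomized mechanisms: toward optimal combinatorial auctions, *Proc. 43rd STOC* (ACM, 2011), pp. 149–158.

[8] S. Dughmi and J. Vondrák, Limitations of randomized mechanisms for combinatorial auctions, *Proc. 52nd FOCS* (IEEE, 2011); arXiv:1109.1055.

[9] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. (Elsevier, 2005).

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, 2nd ed. (Springer, 1993).

[11] B. Kalyanasundaram and G. Schnitger, The probabilistic communication complexity of set intersection, *SIAM J. Discrete Math.* **5** (1992) 545–557.

[12] K. Murota, *Discrete Convex Analysis* (SIAM, 2003).

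[13] C. Papadimitriou, M. Schapira, and Y. Singer, On the hardness of being truthful, *Proc. 49th FOCS* (IEEE, 2008).

[14] F. V. Qiu, The hardness of dominant strategy mechanism design, revisited, arXiv:2610.06773 (2026).

[15] A. A. Razborov, On the distributional complexity of disjointness, *Theoret. Comput. Sci.* **106** (1992) 385–390.

[16] J.-C. Rochet, A necessary and sufficient condition for rationalizability in a quasi-linear context, *J. Math. Econom.* **16** (1987) 191–200.

[17] M. Schapira and Y. Singer, Inapproximability of combinatorial public projects, *Proc. 4th WINE* (Springer, 2008).

[18] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency* (Springer, 2003).

[19] A. Shioura, On the pipage rounding algorithm for submodular function maximization: a view from discrete convex analysis, *Discrete Math. Algorithms Appl.* **1** (2009) 1–23.

[20] J. Vondrák, Optimal approximation for the submodular welfare problem in the value oracle model, *Proc. 40th STOC* (ACM, 2008), pp. 67–74.
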